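\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rmk}{Remark}
\newtheorem{exmp}{Example}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\numberwithin{algorithm}{section}

\title{A Short Convergence Proof for FISTA-type Davis--Yin Splitting,\\
with a Corrected Parameter Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the FISTA-type Davis--Yin method of Roy and Gautam, which minimizes the sum of a weakly convex function and two smooth functions. Their main convergence theorems cannot be proved at full strength, because they are false: the method diverges on a one-dimensional quadratic that satisfies all the hypotheses. We give a short proof of a corrected statement. Writing the Davis--Yin envelope with a Bregman distance, we obtain a descent inequality from one use of the three-point identity, with no case analysis. Under an explicit bound on the relaxation parameter $\lambda$, this inequality gives the claimed residual rate, stationarity of cluster points, and convergence of the whole sequence for semialgebraic problems. Under the Polyak--\L{}ojasiewicz inequality it gives a linear rate in place of $o(1/k)$. The bound is sharp in the limit of small step sizes, where convergence is guaranteed exactly when $\lambda<1$.
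\end{abstract}

\section{Introduction}

Regularized models for imaging and matrix completion often lead to the problem
\begin{equation}\label{prob}
\min_{x\in\R^n}\ \varphi(x)=f(x)+g(x)+h(x),
\end{equation}
in which $f$ is weakly convex and $g,h$ have Lipschitz gradients. Davis--Yin splitting (DYS) \cite{DY} handles the three terms separately. With step size $\gamma>0$ and relaxation $\lambda>0$, it iterates
\begin{equation}\label{dys}
y^k=\prox_{\gamma g}(x^k),\quad
w^k=\prox_{\gamma f}\bigl(2y^k-x^k-\gamma\nabla h(y^k)\bigr),\quad
x^{k+1}=x^k+\lambda(w^k-y^k).
\end{equation}

Without convexity, such methods are usually analyzed through a merit function. Themelis and Patrinos \cite{TP} used an envelope for the case $h=0$, and Liu and Yin \cite{LY} introduced the Davis--Yin envelope (DYE). Convergence of non-convex DYS is proved in \cite{BZ,ALT,At}. Wu, Huang and Zeng \cite{WHZ} extrapolate $x^k$ with a constant coefficient, whose upper bound tends to $1/2$ as $\gamma\to0$. Atenas and Solodov \cite{AS} drop smoothness, but let both the step sizes and the momentum vanish.

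Roy and Gautam \cite{RG} instead extrapolate $w^k$ with the FISTA coefficients \cite{BT}, which tend to $1$. Their main result is a chain of three theorems \cite[Theorems 2--4]{RG}: sufficient decrease of the DYE, subsequential convergence with rates, and global convergence. The parameter conditions come from a long case analysis and allow $\lambda\ge1$. We know of no other analysis of this algorithm. All three theorems fail for
\[
f(x)=x^2,\qquad g(x)=-\tfrac12x^2,\qquad h=0,\qquad \lambda=1,
\]
however small $\gamma$ is. So the statement has to be corrected before its proof can be simplified.

The tools we use are known. The DYE is the forward-backward envelope evaluated at $y^k$ (see \cite{At}). The latter has a Bregman form \cite{LP,ATP}, which Wang, Themelis, Ou and Wang \cite{WTOW} combined with the three-point identity to study a different inertial method. Adding a squared step to the merit function is standard for inertial methods \cite{OCBP}; like Wen, Chen and Pong \cite{WCP}, we obtain this term from the strong convexity of the proximal subproblem. The finite-length argument is that of \cite{AB,ABS}.

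\subsection*{Our contributions}
\begin{itemize}
\item We prove that the DYE plus a multiple of $\|w^k-w^{k-1}\|^2$ decreases under an explicit bound $\lambda<\Lambda(\gamma)$ (Theorem~\ref{thm:dec}). This one computation replaces both Lemma~3 and Theorem~2 of \cite{RG}.
\item In this range we prove every conclusion of \cite[Theorems 3 and 4]{RG}, for the same algorithm and the same class of functions (Theorems~\ref{thm:sub} and~\ref{thm:glob}). No result of \cite{RG} is used. We also need no continuity, level-boundedness or Kurdyka--\L{}ojasiewicz property of the envelope.
\item We show that both changes to the statement are needed. The original parameter range contains divergent instances, $\Lambda(\gamma)$ cannot be enlarged by any constant factor, and the DYE itself can increase even when the method converges.
\end{itemize}

Section~\ref{sec:pre} collects the facts we quote, and Section~\ref{sec:dye} puts the DYE in Bregman form. Section~\ref{sec:fista} contains the convergence proof. Section~\ref{sec:cex} gives the counterexamples and the comparison with \cite{RG}.

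\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
We write $[r]^+=\max\{r,0\}$, and $\prox_{\gamma f}(x)$ for the minimizer of $f+\frac1{2\gamma}\|\cdot-x\|^2$. If $\varphi(x)$ is finite, the regular subdifferential $\hat\partial\varphi(x)$ consists of the vectors $v$ with $\varphi(u)\ge\varphi(x)+\langle v,u-x\rangle+o(\|u-x\|)$ as $u\to x$. The point $x$ is stationary if $0\in\hat\partial\varphi(x)$. A function is level bounded if its sublevel sets are bounded, and semialgebraic if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities. Sums of semialgebraic functions are semialgebraic.

\subsection{Backgrounds}

\begin{lem}\label{lem:breg}
Let $H:\R^n\to\R$ be continuously differentiable, and let
\[
D(u,v)=H(u)-H(v)-\langle\nabla H(v),u-v\rangle .
\]
\begin{enumerate}
\item[(i)] \textup{(Three-point identity \cite[Lemma 3.1]{CT})} For all $w,y,y'$,
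\[
D(w,y')-D(w,y)=D(y,y')-\langle\nabla H(y')-\nabla H(y),\,w-y\rangle .
\]
\item[(ii)] \textup{(\cite[Theorem 2.1.5]{Ne})} If $0\le D(u,v)\le\frac\kappa2\|u-v\|^2$ for all $u,v$, then $\nabla H$ is $\kappa$-Lipschitz.
\end{enumerate}
\end{lem}

\begin{defn}
A function $\varphi$ with finite infimum $\varphi^*$ satisfies the Polyak--\L{}ojasiewicz (PL) inequality with constant $\mu>0$ if $\dist^2(0,\hat\partial\varphi(u))\ge2\mu(\varphi(u)-\varphi^*)$ whenever $\varphi(u)$ is finite.
\end{defn}

\begin{prop}[\L{}ojasiewicz inequality {\cite{BDLS}, \cite[Section 4.3]{ABRS}}]\label{prop:loj}
Let $\varphi$ be proper, lower semicontinuous and semialgebraic, and let $\bar y$ be a stationary point. There are $\alpha,\varepsilon>0$ and $\theta\in[\frac12,1)$ such that
\[
\bigl([\varphi(u)-\varphi(\bar y)]^+\bigr)^{\theta}\le\alpha\dist(0,\hat\partial\varphi(u))
\quad\text{whenever }\|u-\bar y\|<\varepsilon\text{ and }\varphi(u)<\varphi(\bar y)+\varepsilon .
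\]
\end{prop}

The usual statement has $\theta\in[0,1)$ and uses the limiting subdifferential. It implies the one above, because the limiting subdifferential contains the regular one, and $\theta$ may be increased once $\varepsilon\le1$.

\section{Davis--Yin Envelope}\label{sec:dye}

We work under Assumption~1 of \cite{RG}, except that the infimum need not be attained.

\begin{assum}\label{ass}
\leavevmode
\begin{enumerate}
\item[(i)] $f:\R^n\to\R\cup\{+\infty\}$ is proper and lower semicontinuous, and $f+\frac{\beta_f}2\|\cdot\|^2$ is convex for some $\beta_f\in\R$.
\item[(ii)] For $\psi\in\{g,h\}$, the gradient $\nabla\psi$ is $L_\psi$-Lipschitz on $\R^n$, and $\sigma_\psi\in[-L_\psi,L_\psi]$ satisfies
\[
\tfrac{\sigma_\psi}2\|u-v\|^2\le\psi(u)-\psi(v)-\langle\nabla\psi(v),u-v\rangle\le\tfrac{L_\psi}2\|u-v\|^2
\quad\text{for all }u,v.
\]
(The choice $\sigma_\psi=-L_\psi$ is always valid.)
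\item[(iii)] $\varphi^*=\inf\varphi>-\infty$.
\end{enumerate}
\end{assum}

Put $L=L_g+L_h$ and
\[
\delta=1-\gamma L,\qquad \kappa=1-\gamma(\sigma_g+\sigma_h),\qquad \nu=1-\gamma\beta_f .
\]
In this section we fix $\gamma>0$ with $\delta>0$ and $\nu>0$; note that $\delta\le\kappa\le1+\gamma L$. Both proximal subproblems are then strongly convex, so both proximal maps are single-valued, and
\begin{equation}\label{xy}
y=\prox_{\gamma g}(x)\iff x=y+\gamma\nabla g(y).
\end{equation}
With this $y$, the DYE is
\begin{equation}\label{dye}
\varphi^\gamma(x)=\min_{u\in\R^n}\Bigl\{f(u)+g(y)+h(y)+\langle\nabla g(y)+\nabla h(y),u-y\rangle+\tfrac1{2\gamma}\|u-y\|^2\Bigr\}.
\end{equation}

\subsection{Properties}
From now on, $D$ is the Bregman distance of
\[
H=\tfrac12\|\cdot\|^2-\gamma(g+h).
\]
The next proposition contains everything we need about the envelope.

\begin{prop}[Bregman form; cf.\ \cite{LP,ATP}]\label{prop:env}
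Let Assumption~\ref{ass} hold and $\delta,\nu>0$. Given $x$, let $y=\prox_{\gamma g}(x)$ and $w=\prox_{\gamma f}(2y-x-\gamma\nabla h(y))$. Then, for all $u,v\in\R^n$:
\begin{enumerate}
\item[(i)] $0\le D(u,v)\le\frac\kappa2\|u-v\|^2$, and $\nabla H$ is $\kappa$-Lipschitz;
\item[(ii)] $\varphi^\gamma(x)=\varphi(w)+\frac1\gamma D(w,y)$;
\item[(iii)] $\varphi^\gamma(x)+\frac{\nu}{2\gamma}\|u-w\|^2\le\varphi(u)+\frac1\gamma D(u,y)$;
\item[(iv)] $\dist(0,\hat\partial\varphi(w))\le\frac\kappa\gamma\|w-y\|$.
\end{enumerate}
\end{prop}

\begin{proof}
Assumption~\ref{ass}(ii) gives $\frac\delta2\|u-v\|^2\le D(u,v)\le\frac\kappa2\|u-v\|^2$, so (i) follows from Lemma~\ref{lem:breg}(ii).

The function minimized in \eqref{dye} equals $\varphi(u)+\frac1\gamma D(u,y)$. Up to an additive constant it also equals $f(u)+\frac1{2\gamma}\|u-\nabla H(y)\|^2$, and $\nabla H(y)=2y-x-\gamma\nabla h(y)$ by \eqref{xy}. Hence it is $\frac\nu\gamma$-strongly convex with minimizer $w$, which gives (ii) and (iii). Optimality of $w$ gives $\frac1\gamma(\nabla H(y)-\nabla H(w))\in\hat\partial\varphi(w)$, and (iv) follows from (i).
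\end{proof}

\section{FISTA-type DYS}\label{sec:fista}

Algorithm~\ref{alg} is the method of \cite{RG}. Since $t^k+\frac12\le t^{k+1}\le t^k+1$, its coefficients satisfy
\begin{equation}\label{beta}
\beta^0=0,\qquad 0<\beta^k<1\quad(k\ge1),\qquad \beta^k\to1 .
\end{equation}

\begin{algorithm}[h]
\caption{FISTA-type DYS \cite{RG}}\label{alg}
\begin{algorithmic}[1]
\State Choose $x^0\in\R^n$ and $\gamma,\lambda>0$. Set $w^{-1}=x^0$ and $t^0=1$.
\For{$k=0,1,2,\dots$}
\State $y^k=\prox_{\gamma g}(x^k)$
\State $w^k=\prox_{\gamma f}\bigl(2y^k-x^k-\gamma\nabla h(y^k)\bigr)$
\State $t^{k+1}=\frac12\bigl(1+\sqrt{1+4(t^k)^2}\bigr)$, \quad $\beta^k=(t^k-1)/t^{k+1}$
\State $x^{k+1}=x^k+\lambda\bigl(w^k-y^k+\beta^k(w^k-w^{k-1})\bigr)$
\EndFor
\end{algorithmic}
\end{algorithm}

Our condition on the parameters is
\begin{equation}\label{cond}
\gamma L<1,\qquad \gamma\beta_f<1,\qquad
0<\lambda<\Lambda(\gamma):=\frac{2(1+\gamma L_g)\,\delta}{\kappa+\kappa^2/\nu}.
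\end{equation}

\begin{rmk}\label{rmk:simple}
A convenient sufficient condition for \eqref{cond} is
\[
\lambda+3\gamma\max\{L,\beta_f\}<1 .
\]
Indeed, let $\omega=\gamma\max\{L,\beta_f\}<\frac13$. Then $\delta,\nu\ge1-\omega$ and $\kappa\le1+\omega$, so $\Lambda(\gamma)\ge\frac{(1-\omega)^2}{1+\omega}\ge1-3\omega$. In particular, every $\lambda\in(0,1)$ is admissible for small $\gamma$.
\end{rmk}

\subsection{Convergence Analysis for FISTA-type DYS}

We track the two quantities
\[
E_k=\varphi^\gamma(x^k)+\frac{\nu}{2\gamma}\|w^k-w^{k-1}\|^2,\qquad
e_k=\|y^{k+1}-y^k\|+\|w^k-w^{k-1}\|+\|w^k-y^k\| .
\]
With $K=(\kappa+\nu)/\gamma$, Proposition~\ref{prop:env} gives
\begin{equation}\label{bounds}
\varphi(w^k)\le\varphi^\gamma(x^k)\le E_k\le\varphi(w^k)+Ke_k^2,\qquad
\dist(0,\hat\partial\varphi(w^k))\le Ke_k .
\end{equation}
The update of $x^k$ enters the analysis only through the following theorem.

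\begin{thm}[Sufficient decrease]\label{thm:dec}
Under Assumption~\ref{ass} and \eqref{cond}, there is $c>0$ such that the iterates of Algorithm~\ref{alg} satisfy
\begin{equation}\label{dec}
E_{k+1}\le E_k-c\,e_k^2\qquad\text{for all }k\ge0 .
\end{equation}
\end{thm}

\begin{proof}
Write $s=y^{k+1}-y^k$, $d=w^k-w^{k-1}$ and $p=\nabla H(y^{k+1})-\nabla H(y^k)$. The update of $x^k$ reads
\begin{equation}\label{upd}
w^k-y^k=\tfrac1\lambda(x^{k+1}-x^k)-\beta^kd .
\end{equation}
Proposition~\ref{prop:env}(iii), applied at $x^{k+1}$ with $u=w^k$, gives $\gamma E_{k+1}\le\gamma\varphi(w^k)+D(w^k,y^{k+1})$. Subtract $\gamma E_k=\gamma\varphi(w^k)+D(w^k,y^k)+\frac\nu2\|d\|^2$, and use the three-point identity and \eqref{upd}:
\begin{equation}\label{key}
\gamma(E_{k+1}-E_k)\le D(y^k,y^{k+1})-\tfrac1\lambda\langle p,x^{k+1}-x^k\rangle+\beta^k\langle p,d\rangle-\tfrac\nu2\|d\|^2 .
\end{equation}

For $\psi\in\{g,h\}$ let $s_\psi=\gamma(\nabla\psi(y^{k+1})-\nabla\psi(y^k))$, so that $\|s_\psi\|\le\gamma L_\psi\|s\|$. Then $p=s-s_g-s_h$, and $x^{k+1}-x^k=s+s_g$ by \eqref{xy}. Therefore
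\begin{align*}
\langle p,x^{k+1}-x^k\rangle&=\|s\|^2-\|s_g\|^2-\langle s_h,s+s_g\rangle\\
&\ge\bigl(1-\gamma^2L_g^2-\gamma L_h(1+\gamma L_g)\bigr)\|s\|^2=(1+\gamma L_g)\,\delta\,\|s\|^2 .
\end{align*}
By Proposition~\ref{prop:env}(i), $D(y^k,y^{k+1})\le\frac\kappa2\|s\|^2$, and for any $\tau>0$,
\[
\beta^k\langle p,d\rangle\le\kappa\|s\|\|d\|\le\tfrac{\kappa^2}{2\tau}\|s\|^2+\tfrac\tau2\|d\|^2 .
\]
Inserting these three bounds in \eqref{key} yields
\[
\gamma(E_k-E_{k+1})\ge\Bigl(\frac{(1+\gamma L_g)\delta}{\lambda}-\frac\kappa2-\frac{\kappa^2}{2\tau}\Bigr)\|s\|^2+\frac{\nu-\tau}2\|d\|^2 .
\]
The inequality $\lambda<\Lambda(\gamma)$ says that the first coefficient is positive at $\tau=\nu$. So both coefficients are positive for a fixed $\tau$ slightly below $\nu$. Finally, $\|x^{k+1}-x^k\|\le2\|s\|$ and \eqref{upd} give $e_k\le(1+\frac2\lambda)\|s\|+2\|d\|$, and \eqref{dec} follows.
\end{proof}

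We now deduce the conclusions of \cite[Theorem 3]{RG}, with a smaller constant in the subgradient bound and a faster rate under the PL inequality.

\begin{thm}[Subsequential convergence]\label{thm:sub}
Under Assumption~\ref{ass} and \eqref{cond}, the iterates of Algorithm~\ref{alg} have the following properties.
\begin{enumerate}
\item[(i)] $w^k-y^k\to0$ and $\min_{i\le k}\|w^i-y^i\|=o(1/\sqrt k)$.
\item[(ii)] The values $\varphi^\gamma(x^k)$ and $\varphi(w^k)$ converge to a common finite limit $\bar E$. The cluster points of $\{y^k\}$ and $\{w^k\}$ coincide, and each of them is a stationary point at which $\varphi$ equals $\bar E$. For every $k$, $\dist(0,\hat\partial\varphi(w^k))\le\frac{1+\gamma L}{\gamma}\|w^k-y^k\|$.
\item[(iii)] If $\varphi$ is level bounded, then $\{(x^k,y^k,w^k)\}$ is bounded.
\item[(iv)] If $\varphi$ satisfies the PL inequality, then $\varphi(w^k)-\varphi^*=O(\rho^k)$ for some $\rho\in(0,1)$. In particular, $\varphi(w^k)-\varphi^*=o(1/k)$.
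\end{enumerate}
\end{thm}

\begin{proof}
By \eqref{bounds} and \eqref{dec}, $E_k$ decreases to a limit $\bar E\ge\varphi^*$, and $\sum_ke_k^2<\infty$.

(i) We have $e_k\to0$ and $\frac k2\min_{i\le k}e_i^2\le\sum_{i\ge\lfloor k/2\rfloor}e_i^2\to0$.

(ii) Both sequences of values tend to $\bar E$ by \eqref{bounds}, and the cluster points coincide by (i). Let $y^k\to\bar y$ and $w^k\to\bar y$ along a subsequence. Lower semicontinuity of $\varphi$, and passage to the limit in Proposition~\ref{prop:env}(iii), give
\[
\varphi(\bar y)\le\bar E\le\varphi(u)+\tfrac{\kappa}{2\gamma}\|u-\bar y\|^2\qquad\text{for all }u .
\]
Taking $u=\bar y$ shows that $\varphi(\bar y)=\bar E$. The same inequality then shows that $0\in\hat\partial\varphi(\bar y)$. The last claim follows from Proposition~\ref{prop:env}(iv).

(iii) Since $\varphi(w^k)\le E_0$, the sequence $\{w^k\}$ is bounded. So are $\{y^k\}$, by (i), and $\{x^k\}$, by \eqref{xy}.

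(iv) By \eqref{bounds}, the PL inequality and \eqref{dec}, there is $K'>1$ with
\[
E_k-\varphi^*\le\Bigl(\frac{K^2}{2\mu}+K\Bigr)e_k^2\le K'(E_k-E_{k+1}).
\]
Hence $\varphi(w^k)-\varphi^*\le E_k-\varphi^*\le(1-1/K')^k(E_0-\varphi^*)$.
\end{proof}

It remains to prove the conclusion of \cite[Theorem 4]{RG}. Because $E_k$ differs from $\varphi(w^k)$ only by $O(e_k^2)$, the \L{}ojasiewicz inequality for $\varphi$ itself is enough.

\begin{thm}[Global convergence]\label{thm:glob}
Let Assumption~\ref{ass} and \eqref{cond} hold, and let $f,g,h$ be semialgebraic. Suppose that $\{y^k\}$ has a cluster point $\bar y$, as it does when $\varphi$ is level bounded. Then $\sum_ke_k<\infty$, and both $\{y^k\}$ and $\{w^k\}$ converge to the stationary point $\bar y$.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:sub}, $\bar y$ is stationary and $G_k=E_k-\varphi(\bar y)$ decreases to $0$. Take $\alpha,\varepsilon,\theta$ from Proposition~\ref{prop:loj}. Choose $k_0$ such that $e_k<\min\{1,\varepsilon/2\}$ and $G_k<\varepsilon$ for all $k\ge k_0$.

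Suppose that $k\ge k_0$ and $\|y^k-\bar y\|<\varepsilon/2$. Then Proposition~\ref{prop:loj} applies to $u=w^k$. Using \eqref{bounds}, the subadditivity of $r\mapsto r^\theta$, and $2\theta\ge1$, we get
\[
G_k^\theta\le\bigl([\varphi(w^k)-\varphi(\bar y)]^+\bigr)^\theta+(Ke_k^2)^\theta\le(\alpha K+K^\theta)\,e_k .
\]
If $e_k>0$, then $G_k>0$ by \eqref{dec}, and the concavity of $r\mapsto r^{1-\theta}$ gives $G_k^{1-\theta}-G_{k+1}^{1-\theta}\ge(1-\theta)G_k^{-\theta}\,c\,e_k^2$. Thus
\begin{equation}\label{len}
e_k\le M\bigl(G_k^{1-\theta}-G_{k+1}^{1-\theta}\bigr),\qquad M=\frac{\alpha K+K^\theta}{(1-\theta)c}.
\end{equation}
This also holds, trivially, if $e_k=0$.

Pick $N\ge k_0$ with $\|y^N-\bar y\|+MG_N^{1-\theta}<\varepsilon/2$. If $y^N,\dots,y^k$ are all at distance less than $\varepsilon/2$ from $\bar y$, then summing \eqref{len} gives
\[
\|y^{k+1}-\bar y\|\le\|y^N-\bar y\|+\sum_{i=N}^ke_i\le\|y^N-\bar y\|+MG_N^{1-\theta}<\varepsilon/2 .
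\]
By induction, \eqref{len} holds for all $k\ge N$, so $\sum_ke_k<\infty$. Hence $\{y^k\}$ is a Cauchy sequence. Its limit is $\bar y$, and $w^k-y^k\to0$.
\end{proof}

\begin{rmk}\label{rmk:cap}
The proofs use only $|\beta^k|\le1$. For arbitrary coefficients with $|\beta^k|\le b\le1$, they remain valid with $\kappa^2/\nu$ replaced by $b^2\kappa^2/\nu$ in \eqref{cond}. For small $\gamma$, this allows every $\lambda<2/(1+b^2)$. The case $b=0$ is the plain method \eqref{dys}.
\end{rmk}

\section{Counterexamples}\label{sec:cex}

\subsection{Divergence on a Quadratic Problem}

\begin{prop}[Divergence]\label{prop:div}
Let $n=1$, $1<a\le2$, and
\[
f(u)=\tfrac a2u^2,\qquad g(u)=-\tfrac12u^2,\qquad h=0 .
\]
Suppose that $0<\gamma<1$, $x^0\ne0$, and
\[
\lambda>\lambda_*:=\frac{(1-\gamma)(1+a\gamma)}{1+\gamma}.
\]
Then the sequences $|y^k|$, $|w^k-y^k|$, $\varphi(w^k)$ and $\varphi^\gamma(x^k)$ generated by Algorithm~\ref{alg} are unbounded above. Moreover $\lambda_*<1$, so this applies to every $\lambda\ge1$.
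\end{prop}

\begin{proof}
The bound $\lambda_*<1$ follows from $(1-\gamma)(1+2\gamma)=1+\gamma-2\gamma^2$. Put
\[
q=\frac{1+\gamma}{1+a\gamma}\in\bigl(\tfrac23,1\bigr),\qquad m=\frac{\lambda}{1-\gamma},\qquad\text{so that}\quad mq=\frac\lambda{\lambda_*}>1 .
\]
The proximal steps give $x^k=(1-\gamma)y^k$ and $w^k=qy^k$. For $k\ge1$, the vectors $Y^k=(y^k,y^{k-1})^\top$ therefore satisfy
\[
Y^{k+1}=A_kY^k,\qquad
A_k=\begin{pmatrix}1-m+mq(1+\beta^k)&-mq\beta^k\\1&0\end{pmatrix}.
\]
By \eqref{beta}, each $A_k$ is invertible. As $y^0\ne0$, no $Y^k$ vanishes. Also $A_k$ tends to a matrix $A$ with characteristic polynomial
\[
\chi(\zeta)=\zeta^2-(1-m+2mq)\zeta+mq .
\]

Both roots of $\chi$ have modulus greater than $1$. If they are not real, their modulus is $\sqrt{mq}$. If they are real, then $\chi(1)=m(1-q)>0$ and $\chi(-1)=2+m(3q-1)>0$ show that $[-1,1]$ contains both roots or neither. It cannot contain both, since their product is $mq>1$.

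So $A^{-1}$ has spectral radius less than $1$, and it is a contraction for some norm $\|\cdot\|_*$ on $\R^2$. Since $A_k^{-1}\to A^{-1}$, there is $\rho\in(0,1)$ with $\|Y^k\|_*\le\rho\|Y^{k+1}\|_*$ for all large $k$. Hence $\|Y^k\|_*\to\infty$. The other claims follow from $w^k-y^k=(q-1)y^k$ and $\varphi^\gamma(x^k)\ge\varphi(w^k)=\frac{a-1}2(qy^k)^2$.
\end{proof}

To compare this with \cite{RG}, let $\sigma_1=\min\{\sigma_g,0\}$ and $\sigma_2=\min\{\sigma_h,0\}$. Take any $L_1\ge L_g$ and $L_2\ge L_h$ with $L_i+\sigma_i>0$. Theorems~2--4 of \cite{RG} assume $\gamma<1/\beta_f$ and one of three conditions. The first two are
\begin{align}
&\gamma<\tfrac1{L_1},\quad \tfrac{4L_2}{L_1+L_2}<\lambda<2\bigl(1+\tfrac{\sigma_1}{L_1}\bigr),\quad
L_1>\tfrac{L_2-\sigma_1+\sqrt{(L_2-\sigma_1)^2-4L_2\sigma_1}}2;\tag{C1}\label{C1}\\
&\gamma<\tfrac1{L_1},\quad 2\gamma(L_1+\sigma_1)<\lambda\le\tfrac{\sigma_1+2L_2}{S},\quad
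\sigma_1\le-2L_2,\quad L_1>\max\bigl\{|\sigma_1|,\tfrac{\sigma_1\sigma_2}{2L_2+\sigma_2}\bigr\},\tag{C2}\label{C2}
\end{align}
where $S=\sum_{i=1}^2\frac{\sigma_iL_i}{2(L_i+\sigma_i)}$. The third condition is never satisfied. It requires the first inequality in
\[
L_1\le\frac{L_2\sigma_1\sigma_2-\sigma_1^2(L_2+\sigma_2)}{L_2(2L_2+\sigma_2)}
\le\frac{|\sigma_1||\sigma_2|}{2L_2+\sigma_2}\le|\sigma_1| .
\]
The other two inequalities follow from $L_2>|\sigma_2|$, and the result contradicts $L_1+\sigma_1>0$.

\begin{cor}[Failure of the original statement]\label{cor:false}
Theorems 2, 3 and 4 of \cite{RG} are false, both under \eqref{C1} and under \eqref{C2}.
\end{cor}

\begin{proof}
Take $a=2$ in Proposition~\ref{prop:div}. The three functions are polynomials, and $\varphi(u)=\frac12u^2$ is level bounded, has a minimizer, and satisfies the PL inequality. We may take
\[
\beta_f=L_g=1,\qquad \sigma_g=-1,\qquad L_h=\sigma_h=0,\qquad L_1=10,\qquad L_2=\tfrac1{20}.
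\]
Let $0<\gamma\le\frac1{20}$ and $1\le\lambda\le\frac32$. The requirements on $\lambda$ are $\frac4{201}<\lambda<\frac95$ in \eqref{C1} and $18\gamma<\lambda\le\frac{81}{50}$ in \eqref{C2}, and both hold. The lower bounds on $L_1$ are less than $2$, and the remaining requirements are immediate.

By Proposition~\ref{prop:div}, for $x^0\neq0$ the DYE is unbounded above, the residual does not vanish, and the iterates are unbounded. This contradicts each of the three theorems.
\end{proof}

The same family shows how far \eqref{cond} can be improved.

\begin{cor}[Sharpness]\label{cor:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] Fix $\lambda>0$. The statement ``for every problem satisfying Assumption~\ref{ass} and all sufficiently small $\gamma$, the residual $w^k-y^k$ tends to $0$ from every starting point'' is true if and only if $\lambda<1$.
\item[(ii)] For any $\varepsilon>0$, Theorems~\ref{thm:dec} and~\ref{thm:sub} become false if $\Lambda(\gamma)$ is replaced by $(1+\varepsilon)\Lambda(\gamma)$. This holds for each fixed value of $\gamma L\in(0,1)$.
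\end{enumerate}
\end{cor}

\begin{proof}
Part (i) combines Remark~\ref{rmk:simple}, Theorem~\ref{thm:sub} and Proposition~\ref{prop:div}. For (ii), use the problem of Proposition~\ref{prop:div} with $L_g=-\sigma_g=1$, $L_h=\sigma_h=0$ and $\beta_f=-a$. Then $\Lambda(\gamma)=\frac{2(1-\gamma)}{1+q}$ and $\lambda_*=\frac{1-\gamma}q$. As $a\downarrow1$ we have $q\to1$, so $\lambda_*/\Lambda(\gamma)\to1$.
\end{proof}

\subsection{Non-monotonicity of the Envelope}

The second term of $E_k$ cannot be dropped, even for convex problems satisfying \eqref{cond}.

\begin{exmp}
Let $f(u)=|u|$ and $g=h=0$ on $\R$, with all the constants in Assumption~\ref{ass} equal to $0$. Then $\Lambda(\gamma)=1$ for every $\gamma>0$. Fix $\lambda\in(\frac12,1)$, and define $v_0=\lambda\gamma$ and $v_k=\lambda(\gamma+\beta^kv_{k-1})$. These numbers are positive, and they tend to $\frac{\lambda\gamma}{1-\lambda}>\gamma$ by \eqref{beta}. Choose $N\ge1$ with $v_{N-1}>\gamma$, and start from $x^0=v_0+\dots+v_{N-1}$.

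By induction, $x^k=y^k=v_k+\dots+v_{N-1}$ and $w^k=x^k-\gamma$ for $0\le k<N$. Hence $x^N=w^N=0$, whereas $x^{N+1}=-\lambda\beta^N(v_{N-1}-\gamma)\ne0$. Here $\varphi^\gamma$ is the Moreau envelope of $|\cdot|$, which vanishes at $0$ and is positive elsewhere. So $\varphi^\gamma(x^{N+1})>\varphi^\gamma(x^N)$.
\end{exmp}

\begin{rmk}[The argument of \cite{RG}]
The proof of \cite[Theorem 2]{RG} has three gaps. When \eqref{upd} is substituted into $\frac1\gamma\langle w^k-y^k,y^k-y^{k+1}\rangle$, the momentum term loses its factor $1/\gamma$. A parameter $\eta$ for Young's inequality is then chosen without showing that it exists. Finally, summable error terms are dropped from a one-step inequality.

Suppose that $\delta,\nu>0$ and $\beta_f\ge0$. With the factor restored, the required $\eta$ exists exactly when
\begin{equation}\label{repair}
\gamma|C|>(1+\gamma L)^2/\nu .
\end{equation}
Here $C<0$ depends only on the parameters and must satisfy $\varphi^\gamma(x^{k+1})\le\varphi^\gamma(x^k)+C\|y^{k+1}-y^k\|^2$ for the plain method \eqref{dys}. Test this on $\R$ with $f$ the indicator function of $\{0\}$, $g(u)=\frac{L_g}2u^2$ and $h(u)=\frac{L_h}2u^2$. Then $\gamma\varphi^\gamma(x^k)=\frac\delta2(y^k)^2$ and $y^{k+1}-y^k=-\lambda y^k/(1+\gamma L_g)$, so
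\[
\gamma|C|\le\frac{(1+\gamma L_g)\delta}\lambda-\frac\delta2 .
\]
Since $(1+\gamma L)^2/\nu\ge\frac12(\kappa+\kappa^2/\nu)$, condition \eqref{repair} implies \eqref{cond}. It also forces $\lambda<\frac23$, because $(1+\gamma L_g)\delta\le1$ and $(1+\gamma L)^2+\frac\delta2\ge\frac32$. Thus Theorems~\ref{thm:sub} and~\ref{thm:glob} cover all the parameters that this repair would reach.
\end{rmk}

\section{Conclusion}

FISTA-type DYS does not converge on the parameter range stated in \cite{RG}. On the range \eqref{cond}, all the convergence properties claimed in \cite[Theorems 3 and 4]{RG} hold, and they rest on the single estimate \eqref{key}. For small step sizes the exact threshold is $\lambda=1$. We have not determined the exact threshold for every fixed choice of step size and problem constants, and we make no claim about the line-search variants in \cite{RG}.

\end{document}
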